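\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Tight dimension-free complexity bounds for Lipschitz strongly pseudo-monotone variational inequalities and the Forward-Backward-Forward Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bo\c t, Csetnek and Vuong proved that Tseng's relaxed forward-backward-forward algorithm converges linearly for variational inequalities governed by Lipschitz continuous and strongly pseudo-monotone operators. We determine how fast any method can be on this class. Let the operator be $L$-Lipschitz continuous and $\gamma$-strongly pseudo-monotone with $0\le\gamma\le L/2$, where $\gamma=0$ stands for pseudo-monotonicity, and let a solution lie within distance $R$ of the starting point. We show that, in an infinite dimensional Hilbert space, the worst-case number of operator evaluations needed to reach a residual $\eps\le LR$ is, up to absolute constant factors,
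$$\frac L\gamma\,\ln\Big(1+\frac{\gamma LR^2}{\eps^2}\Big),$$
to be read as $(LR/\eps)^2$ for $\gamma=0$. Tseng's algorithm attains this order without knowing $\gamma$, $R$ or $\eps$. The lower bound holds for all deterministic and randomized methods and loses no logarithmic factor. For deterministic methods it already holds in a dimension proportional to the number of evaluations. The worst-case operators are normal fields of a family of shrinking convex sets.
\end{abstract}

\section{Introduction and preliminaries}

Let $H$ be a real Hilbert space, $C\subseteq H$ a nonempty, convex and closed set, and $F:H\to H$ an operator with Lipschitz constant $L>0$. We study the cost of solving the problem VI($F,C$):

Find $x^*\in C$ such that
\begin{equation}\label{VI}
\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.
\end{equation}
The accuracy of a point $y\in C$ will be measured by the residual
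$$\res(y):=\dist\big(0,F(y)+N_C(y)\big),$$
where $N_C$ is the normal cone of $C$. For $C=H$ this is $\|F(y)\|$. We place the starting point at the origin, denote by $R$ a bound on the norm of a solution and by $\eps$ the required residual, and write $Q:=LR/\eps$.

The classical methods for \eqref{VI} are Korpelevich's extragradient method \cite{Korpelevich} and Tseng's forward-backward-forward method \cite{Tseng}. With a stepsize $\lambda>0$ and a relaxation parameter $\rho>0$, the latter reads
\begin{equation}\label{FBF}
\begin{cases}
y_n=P_C(x_n-\lambda F(x_n))\\
x_{n+1}=(1-\rho)x_n+\rho\big(y_n+\lambda(F(x_n)-F(y_n))\big)
\end{cases}\quad\forall n\ge0,
\end{equation}
where $P_C$ is the projection onto $C$. Bo\c t, Csetnek and Vuong \cite{BCV} studied \eqref{FBF} for $\lambda L<1$ and $\rho<2/(1+\lambda L)$. They proved weak convergence to a solution when one exists and $F$ is pseudo-monotone and sequentially weak-to-weak continuous. For $\gamma$-strongly pseudo-monotone operators they obtained linear convergence, with a factor whose distance from $1$ is of order $(\gamma/L)^2$. Dang and Lan \cite{DangLan} had shown earlier that the extragradient method needs $O(\eps^{-2})$ iterations on a class that contains the pseudo-monotone problems.

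For monotone operators these methods are not the fastest ones. Although the residual rate $T^{-1/2}$ cannot be improved by stationary schemes of a certain type \cite{Golowich}, anchoring reduces the number of evaluations to $O(Q)$ when $C=H$ (see \cite{YoonRyu} and, up to a logarithm, \cite{Diakonikolas}). One may therefore ask whether \eqref{FBF} can also be accelerated under the hypotheses of \cite{BCV}.

The classical lower bounds \cite{Nemirovski,OuyangXu,ZHZ} cannot decide this, because they use monotone Lipschitz continuous operators, for which $O(Q)$ evaluations suffice. Lin and Jordan \cite[Section 2.1]{LinJordan} expected that the monotone rates are out of reach under the Minty condition, which is weaker than pseudo-monotonicity, and left the question open. The strongest lower bound we can extract from the literature comes from Rudomanov, Fomin, Gasnikov and Stonyakin \cite{Everest}. They treat monotone operators $A$ whose derivative is bounded by $L_0+L_1\|A\|$. Since $A/(L_0+L_1\|A\|)$ is Lipschitz continuous and pseudo-monotone, their theorem yields $Q^{6/5}$ up to a logarithm. If a polynomial dependence on the dimension is allowed, then cutting-plane methods achieve a polylogarithmic dependence on $Q$ (see \cite{AFSZ}). Our concern is with bounds that do not depend on the dimension.

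In this paper we prove that no acceleration of \eqref{FBF} beyond a constant factor is possible. If $H$ is infinite dimensional, $\kappa:=L/\gamma\in[2,+\infty]$ and $Q\ge1$, then the worst-case number of evaluations of the best method, deterministic or randomized, has the exact order
\begin{equation}\label{formula}
\kappa\,\ln\Big(1+\frac{Q^2}{\kappa}\Big),
\end{equation}
which means $Q^2$ for $\kappa=+\infty$. This order is attained by \eqref{FBF} (Theorem \ref{main}). In particular, strong pseudo-monotonicity can be much less helpful than plain monotonicity: \eqref{formula} is of order $Q\ln Q$ for $\kappa=Q$ and of order $Q^2$ for $\kappa=Q^2$.

The upper bound, given in Section \ref{sec:upper}, is a short variation of known Fej\'er-type estimates (see \cite{BanertBot,BCV,CNP}). The contribution of the paper is the lower bound. In Section \ref{sec:moving} we give conditions under which the normals of a shrinking convex set form a Lipschitz continuous and strongly pseudo-monotone operator. In Section \ref{sec:construction} we construct such a set, for which each evaluation discloses only a bounded number of new directions. In Section \ref{sec:lower} we deduce the main results. The last step uses the chain technique of Nemirovski and Yudin \cite{NY}, in the robust form of \cite{CDHS,WoodworthSrebro}. We also borrow from \cite{NY} the device of a maximum of affine functions with decreasing offsets, and from \cite{GuzmanNemirovski} the idea of smoothing it locally.

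The remainder of this section fixes the terminology and collects the tools used later.

\begin{Definition}
Let $\gamma\ge0$. The operator $F$ is \emph{$\gamma$-strongly pseudo-monotone on $C$} if
$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge\gamma\|x-y\|^2\quad\forall x,y\in C.$$
For $\gamma=0$ this is pseudo-monotonicity. We denote by $\mathcal P(L,\gamma,R)$ the class of problems VI($F,C$) in which $F$ is $L$-Lipschitz continuous on $H$ and $\gamma$-strongly pseudo-monotone on $C$, and which have a solution $x^*$ with $\|x^*\|\le R$.
\end{Definition}

\begin{Definition}
A \emph{method} knows $C,L,\gamma,R,\eps$ and evaluates $F$ at points $z_1,z_2,\ldots\in H$. Each $z_i$ is a measurable function of a random seed and of $F(z_1),\dots,F(z_{i-1})$. The method is \emph{deterministic} if it does not use the seed. We denote by $\mathcal T(L,\gamma,R,\eps)$ the least $T\ge1$ for which some method has the following property: for every problem in $\mathcal P(L,\gamma,R)$, with probability at least $1/2$, one of the points $z_1,\dots,z_T$ lies in $C$ and has residual at most $\eps$.
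\end{Definition}

Allowing an output at which $F$ has not been evaluated would change $\mathcal T$ by at most one.

We write $s_+:=\max\{s,0\}$ and $\lip f(x):=\limsup_{y\to x}\|f(y)-f(x)\|/\|y-x\|$. We will use three standard facts (for the convex analysis see \cite{BC}).
\begin{itemize}
\item[(F1)] If $\lip f\le\Lambda$ at every point of a convex set, then $f$ is $\Lambda$-Lipschitz continuous on this set.
\item[(F2)] If $f:H\to[0,+\infty)$ has a $\Lambda$-Lipschitz continuous gradient, then $\|\nabla f\|^2\le2\Lambda f$.
\item[(F3)] If $f$ is proper, convex and lower semicontinuous and $\alpha>0$, then $x\mapsto\min_p\{\alpha\|x-p\|^2+f(p)\}$ is convex with gradient $2\alpha(x-p(x))$, where $p(x)$ is the unique minimizer. Both $x\mapsto p(x)$ and $x\mapsto x-p(x)$ are nonexpansive.
\end{itemize}
For $\varrho>0$ and $z\in\mathbb R^m$ we consider Nesterov's smoothed maximum \cite{Nesterov}
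$$S_\varrho(z):=\max\Big\{\langle\pi,z\rangle+\frac\varrho2(1-\|\pi\|^2):\ \pi\ge0,\ \sum_i\pi_i=1\Big\}.$$
We call the entry $z_i$ \emph{active} if $\pi_i>0$ for the unique maximizer $\pi$.

\begin{Lemma}\label{smax}
The function $S_\varrho$ is convex, its gradient is the maximizer $\pi$ and is $\varrho^{-1}$-Lipschitz continuous, and $\max_iz_i\le S_\varrho(z)\le\max_iz_i+\varrho/2$. Every active entry is larger than $\max_iz_i-\varrho$. Deleting inactive entries changes neither the value nor the remaining weights.
\end{Lemma}
\begin{proof}
The maximizer is the projection of $z/\varrho$ onto the simplex, so $\pi_i=(z_i/\varrho-s)_+$ for some $s\in\mathbb R$. As all $\pi_i\le1$, we have $s\ge\max_iz_i/\var varrho-1$. The statements follow from this and from the definition.
\end{proof}

\section{An upper bound for the relaxed algorithm}\label{sec:upper}

We first estimate the residuals of the points $y_n$ in \eqref{FBF}, in a form that is uniform in $\gamma\ge0$.

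\begin{Theorem}\label{upper}
Let $0\le\gamma\le L$ and let VI($F,C$) belong to $\mathcal P(L,\gamma,R)$. Assume that $a:=\lambda L\in(0,1)$ and $0<\rho<2/(1+a)$, and set
$$\beta:=\rho\Big(\frac2{1+a}-\rho\Big),\qquad q:=\min\Big\{\frac{\beta(1-a)^2}4,\rho a\Big\}\frac\gamma L .$$
Then the iterates of \eqref{FBF} with $x_0=0$ satisfy
$$\min_{0\le n<T}\res(y_n)^2\le\frac{2L^2R^2}{\beta a^2}\cdot\frac q{e^{qT}-1}\quad\forall T\ge1,$$
where the last fraction is $1/T$ for $q=0$.
\end{Theorem}
\begin{proof}
Let $v_n:=(x_n-y_n)/\lambda+F(y_n)-F(x_n)$. Then $v_n\in F(y_n)+N_C(y_n)$ and $x_{n+1}=x_n-\rho\lambda v_n$. Hence $\res(y_n)\le\|v_n\|$ and, by strong pseudo-monotonicity, $\langle v_n,y_n-x^*\rangle\ge\gamma\|y_n-x^*\|^2$.

From $\|\lambda v_n-(x_n-y_n)\|\le a\|x_n-y_n\|$ we get $(1-a)\|x_n-y_n\|\le\|\lambda v_n\|\le(1+a)\|x_n-y_n\|$ and
$$2\langle\lambda v_n,x_n-y_n\rangle\ge\|\lambda v_n\|^2+(1-a^2)\|x_n-y_n\|^2\ge\frac2{1+a}\|\lambda v_n\|^2 .$$
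Consequently,
\begin{align*}
\|x_{n+1}-x^*\|^2&\le\|x_n-x^*\|^2-\beta\|\lambda v_n\|^2-2\rho\lambda\gamma\|y_n-x^*\|^2\\
&\le\|x_n-x^*\|^2-\tfrac\beta2\|\lambda v_n\|^2-2q\big(\|x_n-y_n\|^2+\|y_n-x^*\|^2\big)\\
&\le e^{-q}\|x_n-x^*\|^2-\tfrac\beta2\|\lambda v_n\|^2 .
\end{align*}
We multiply by $e^{q(n+1)}$, sum over $0\le n<T$, and use $\sum_{n=1}^Te^{qn}\ge(e^{qT}-1)/q$.
\end{proof}

\section{Operators generated by shrinking convex sets}\label{sec:moving}

In this section $\nu\ge1$ is a real number, $N\ge1$ is an integer, and $r_t:=e^{-t/\nu}$ serves as the unit of length at time $t$. Let $\Phi:H\times[0,N]\to[0,+\infty)$ be continuous and such that, for each $x$, the function $\Phi(x,\cdot)$ is continuously differentiable on every interval between consecutive integers. The symbols $\nabla$ and $\lip$ refer to the first variable. We assume that, for some $\delta>0$ and $\Lambda\ge1$, the following hold for every $t\in[0,N]$.
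\begin{itemize}
\item[(H1)] The function $r_t^2\Phi(\cdot,t)$ has a $\Lambda$-Lipschitz continuous gradient, and $r_t^2\Phi(\cdot,t)-\delta\|\cdot\|^2$ is convex.
\item[(H2)] $\min\Phi(\cdot,t)<1$.
\item[(H3)] If $t$ is not an integer and $1/2\le\Phi(x,t)\le2$, then
$$\partial_t\Phi(x,t)\ge\frac1{\Lambda\nu}\qquad\text{and}\qquad r_t\lip\partial_t\Phi(x,t)\le\Lambda\,\partial_t\Phi(x,t).$$
\end{itemize}
By (H3), the function $\Phi(x,\cdot)$ takes the value $1$ at most once and is strictly increasing there. Thus the convex sets $\{\Phi(\cdot,t)\le1\}$ shrink as $t$ grows. We set $t(x):=0$ if $\Phi(x,0)\ge1$ and $t(x):=N$ if $\Phi(x,N)\le1$. Otherwise $t(x)$ is the root of $\Phi(x,\cdot)=1$. Then
\begin{equation}\label{cross}
\Phi(x,s)<1\ \text{ for }s<t(x),\qquad\Phi(x,s)>1\ \text{ for }s>t(x),
\end{equation}
which also shows that $t(\cdot)$ is continuous. Moreover, $\Phi(x,t(x))\ge1$ if $t(x)<N$, and $\Phi(x,t(x))\le1$ if $t(x)>0$. We define
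\begin{equation}\label{defF}
F(x):=r_{t(x)}^2\,\nabla\Phi(x,t(x))\quad\forall x\in H.
\end{equation}

\begin{Proposition}\label{general}
Under (H1)--(H3), the operator \eqref{defF} is $\delta$-strongly pseudo-monotone on $H$ and $7\Lambda^2$-Lipschitz continuous. It has a unique zero $x^*$, and $\Phi(x^*,0)<1$.
\end{Proposition}
\begin{proof}
Let $x\ne y$ satisfy $\langle F(x),y-x\rangle\ge0$, and put $t:=t(x)$ and $s:=t(y)$. By (H1), $\Phi(y,t)>\Phi(x,t)$. This excludes $t<s$, which would give $\Phi(y,t)<1\le\Phi(x,t)$. If $t>s$, then $\Phi(x,s)<1\le\Phi(y,s)$. So $\Phi(x,s)\le\Phi(y,s)$ holds both for $t=s$ and for $t>s$, and (H1) yields
$$0\ge r_s^2\big(\Phi(x,s)-\Phi(y,s)\big)\ge\langle F(y),x-y\rangle+\delta\|x-y\|^2 .$$
This proves strong pseudo-monotonicity, which implies that there is at most one zero. By (H2), the minimizer $x^*$ of $\Phi(\cdot,N)$ satisfies $t(x^*)=N$. Hence $F(x^*)=0$ and $\Phi(x^*,0)<1$.

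In view of (F1), it remains to show that $\lip F(x)\le7\Lambda^2$ for every $x$. Let $t:=t(x)$. If $\Phi(x,t)\ne1$, then $t(\cdot)$ is constant near $x$ and $\lip F(x)\le\Lambda$. Assume that $\Phi(x,t)=1$. By (F2), $r_t\|\nabla\Phi(x,t)\|\le\sqrt{2\Lambda}$. Let $y\to x$, $s:=t(y)$ and $f:=\Phi(\cdot,s)-\Phi(\cdot,t)$. By \eqref{cross}, the number $1$ lies between $\Phi(x,s)$ and $\Phi(y,s)$. Using (F2) again, we get
$$|f(x)|\le|\Phi(x,s)-\Phi(y,s)|\le(\sqrt{2\Lambda}+o(1))\,\|y-x\|/r_t .$$

There is a fixed ball around $x$ on which $1/2\le\Phi(\cdot,\varsigma)\le2$ for all $\varsigma$ close to $t$. If such a $\varsigma$ is not an integer, then $\ln\partial_t\Phi(\cdot,\varsigma)$ is $\Lambda/r_\varsigma$-Lipschitz continuous on the ball, by (H3) and (F1). Integrating $\partial_t\Phi$ from $t$ to $s$, we obtain for all $z$ in the ball
$$|f(z)|\le|f(x)|\exp\big(\Lambda\|z-x\|/\min\{r_s,r_t\}\big).$$
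Therefore $r_t\|\nabla f(x)\|\le(\Lambda+o(1))|f(x)|$. The first inequality in (H3) gives $|s-t|\le\Lambda\nu|f(x)|$, so that $|r_s^2-r_t^2|\le(2\Lambda+o(1))r_t^2|f(x)|$. We insert these bounds into
$$F(y)-F(x)=r_s^2\big(\nabla\Phi(y,s)-\nabla\Phi(x,s)\big)+r_s^2\nabla f(x)+(r_s^2-r_t^2)\nabla\Phi(x,t)$$
and find $\lip F(x)\le\Lambda+\Lambda\sqrt{2\Lambda}+4\Lambda^2\le7\Lambda^2$.
\end{proof}

\section{A family of worst-case operators}\label{sec:construction}

We begin with an informal description, in which $r_t\approx1$. The sets will shrink along a staircase that makes one unit step in each of the orthonormal directions $u_1,u_2,\ldots$, and a method will have to find these directions in order. The demanding requirement is (H3): the logarithm of the speed of the boundary must be Lipschitz continuous. This can be arranged with sets such as $\{\sum_{k\le t}e^{-\langle x,u_k\rangle}\le1\}$, but these place the solution at distance $\sqrt N\ln N$ instead of $\sqrt N$.

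To avoid this loss, we confine the sets to a thin tube around a polyhedron on which the distances still to be covered in the directions $u_k$ are almost nondecreasing in $k$. In this tube one large distance forces all later ones to be large. Averages over longer and longer windows then pass the motion of the boundary from one scale to the next. This is the role of the function $\Phi_2$ below. The barrier $B$ keeps $\Phi_2$ small and prevents the sets from having sharp tips, where $F$ would be small.

We turn to the definitions. Let $J>j_0\ge5$ and $N\ge1$ be integers. The number $j_0$ is an absolute constant, to be fixed in Proposition \ref{verify}. All constants in $O(\cdot)$ are independent of $j_0$, $J$ and $N$. For $j_0\le j\le J$ we set
$$\theta_j:=2^{-j},\qquad m_j:=4^j,\qquad\tau_j:=16^j,\qquad w_j:=2^j\tau_j^{-5},$$
and further
$$\nu:=\tau_J^4/16,\qquad\delta:=2^{-j_0}/\nu,\qquad\eta:=1/(16m_J),\qquad\alpha:=10^4,\qquad M:=N+m_J .$$
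As before $r_t:=e^{-t/\nu}$, and we write $\omega_k=\omega_k(t):=r_k/r_t$. We will often use that
\begin{equation}\label{slow}
1/2\le r_s^2/r_t^2\le2\quad\text{whenever }|s-t|\le2\tau_J^3 .
\end{equation}

Let $u=(u_1,\dots,u_M)$ be an orthonormal family in $H$. For $1\le k\le M$ define
$$d_k(x):=1-\frac{\langle x,u_k\rangle}{r_k},\qquad\chi_k(t):=\min\{1,(t-k+1)_+\},\qquad\xi(t):=\sum_k\chi_k(t)r_ku_k .$$
The curve $\xi$ is the staircase. It starts at $\xi(0)=0$ and lies in the convex and closed set
$$P:=\{p\in H:\ 0\le d_k(p)\le1+\eta\ \text{ and }\ d_k(p)\le d_i(p)+2\eta\ \text{ for all }1\le k\le i\le M\}.$$

With $\psi_{j,k}(t):=\min\{1,(t-k)_+/\tau_j^3\}$ we put
$$Z_j(p,t):=\Big(\sum_k\psi_{j,k}(t)\,\omega_k^2\,(d_k(p)-\theta_j)_+^2\Big)^{1/2}\quad(j<J),\qquad Z_J(p,t):=\frac{\|p-\xi(t)\|}{r_t}.$$
For $j<J$ let $\sigma_j(s):=\tau_j\ln(1+e^{s/\tau_j})$. We define, from $j=J$ downwards,
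$$Y_J:=\sqrt{\tau_J^2+Z_J^2},\qquad Y_j:=\sqrt{\tau_j^2+Z_j^2+\sigma_j(Y_{j+1}-\tau_{j+1}^2)^2},\qquad B:=\exp(Y_{j_0}-\tau_{j_0}^2).$$
Each $Y_j$ is a Euclidean norm of nonnegative convex functions of $p$, and is a smooth function of $Z_j^2,\dots,Z_J^2$. Hence $B(\cdot,t)$ is convex and continuously differentiable.

For $1\le k\le N$ let $A_{j,k}(x)$ be the mean of $d_i(x)$ over the window $k\le i<k+m_j$. Let $U_{j,k}(x)\ge0$ be the smoothed maximum $S_{1/(2m_j)}$ of the $m_j+2$ entries
\begin{equation}\label{entries}
0,\qquad A_{j,k}(x)-\theta_j/2,\qquad 4d_i(x)-1-(i-k)/m_j\quad(k\le i<k+m_j).
\end{equation}
We refer to the second one as the \emph{mean entry} and to the last $m_j$ as the \emph{point entries}. Finally, we set $V_k:=\sum_{j=j_0}^Jw_jU_{j,k}$ and $\Phi:=\Phi_1+\Phi_2+\Phi_3$, where
\begin{gather*}
\Phi_1(x,t):=\min_{p\in P}\Big\{\alpha\frac{\|x-p\|^2}{r_t^2}+B(p,t)\Big\},\\
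\Phi_2(x,t):=\sum_{k=1}^N\chi_k(t)\,\omega_k^2\,V_k(x),\qquad\Phi_3(x,t):=\delta\,\frac{\|x-\xi(t)\|^2}{r_t^2}.
\end{gather*}

We denote by $p(x,t)$ the minimizer in $\Phi_1$ and put $\Delta:=\|x-p(x,t)\|/r_t$. The minimized function is strongly convex in $p$. For $t$ between two consecutive integers, it is Lipschitz continuous on bounded sets together with its time derivative. Hence $p(x,t)$ and $\Phi_1$ are continuous and, by the envelope theorem,
\begin{equation}\label{envelope}
\partial_t\Phi_1(x,t)=\frac2\nu\,\alpha\Delta^2+(\partial_tB)(p(x,t),t).
\end{equation}
Thus $\Phi$ has the regularity required in Section \ref{sec:moving}. The next two lemmas prepare the verification of (H1)--(H3).

\begin{Lemma}\label{barrier}
Let $p\in P$ and $t\in[0,N]$ be such that $B(p,t)\le2$. Then the following hold at $(p,t)$.
\begin{itemize}
\item[(i)] $Z_j\le2\tau_j^2$ for all $j$.
\item[(ii)] $r_t\dist(0,\nabla B+N_P(p))\ge B-1/10$.
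\item[(iii)] If $t$ is not an integer, then $\partial_tB\ge-\nu^{-2}$ and
$$r_t\|\nabla\partial_tB\|\le8\,\partial_tB+\frac{25}\nu+2\sum_{j\in\mathcal J}\tau_j^{-5},$$
where $\mathcal J:=\{j<J:\ d_k(p)>\theta_j\text{ for some }k<t\}$.
\end{itemize}
\end{Lemma}
\begin{proof}
We write $\sigma_j$ and $\sigma_j'$ for the values at $Y_{j+1}-\tau_{j+1}^2$, and $d_k$ for $d_k(p)$. We have $\sigma_j(s)\ge s_+$ and $1-\sigma_j'=e^{-\sigma_j/\tau_j}$. This identity implies that the functions $\ln\sigma_j$ and $\ln\sigma_j'$ are $\tau_j^{-1}$-Lipschitz continuous on $\mathbb R$, and that $\sigma_j^2(1-\sigma_j'^2)\le2\tau_j^2$.

(i) We have $Y_{j_0}\le\tau_{j_0}^2+1$ and $Y_{j+1}\le\tau_{j+1}^2+\sigma_j\le\tau_{j+1}^2+Y_j$. By induction, $Z_j\le Y_j\le2\tau_j^2$.

Before proving (ii) and (iii) we estimate the derivatives of $B$. Define
$$b_{j_0}:=1,\qquad b_{j+1}:=b_j\sigma_j\sigma_j'/Y_j\ \ (j<J),\qquad b_{J+1}:=0,\qquad\mu_j:=b_j/Y_j .$$
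Then $b_j\le1$, and the chain rule gives, for derivatives in $p$ as well as in $t$,
\begin{equation}\label{chainrule}
b_j\,\mathrm dY_j=\frac12\sum_{i\ge j}\mu_i\,\mathrm d(Z_i^2),\qquad\mathrm dB=\frac12\sum_jB\mu_j\,\mathrm d(Z_j^2).
\end{equation}
Moreover, $b_j^2-b_{j+1}^2=\mu_j^2\big(\tau_j^2+Z_j^2+\sigma_j^2(1-\sigma_j'^2)\big)$, where the last term is absent for $j=J$. Thus
\begin{equation}\label{telescope}
\mu_j^2Z_j^2\le b_j^2-b_{j+1}^2\le\mu_j^2(Z_j^2+3\tau_j^2).
\end{equation}

Next we claim that
\begin{equation}\label{mu}
B\mu_j\le2e^{-\tau_j}\ \text{ if }Y_j<\tau_j^2/2,\qquad B\mu_j\le4\tau_j^{-2},\qquad\mu_{j+1}\le\mu_j/2 .
\end{equation}
If $Y_j<\tau_j^2/2$, then $b_j\le\sigma_{j-1}'\le e^{-8\tau_j}$ for $j>j_0$, and $B\le e^{-\tau_j^2/2}$ for $j=j_0$. This gives the first two inequalities in this case. If $Y_j\ge\tau_j^2/2$, the second one is immediate. For the third, note that $\mu_{j+1}/\mu_j\le\sigma_j/Y_{j+1}$. If $Y_{j+1}\ge\tau_{j+1}^2$, we use $\sigma_j\le2\tau_j^2$. Otherwise we use $\sigma_j\le\tau_j$ and $Y_{j+1}\ge\tau_{j+1}$.

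Let $g_j:=-\frac12r_t\nabla Z_j^2$, that is,
$$g_j=\sum_kg_{j,k}u_k\ \text{ with }\ g_{j,k}:=\psi_{j,k}\,\omega_k(d_k-\theta_j)_+\quad(j<J),\qquad g_J=\frac{\xi(t)-p}{r_t}.$$
Then $\|g_j\|\le Z_j$. Fix $j$ and $k$, and let $l$ be the first index in $[j,J)$ with $g_{l,k}>0$, if there is one. As $d_k>\theta_l$, we have $g_{i,k}\le\psi_{l+1,k}\,\omega_kd_k\le2g_{l+1,k}$ for $l<i<J$. By \eqref{mu},
$$\Big(\sum_{j\le i<J}\mu_ig_{i,k}\Big)^2\le(\mu_lg_{l,k}+4\mu_{l+1}g_{l+1,k})^2\le17\sum_{j\le i<J}\mu_i^2g_{i,k}^2,$$
where the term with index $l+1$ is omitted if $l+1=J$. We sum over $k$ and use \eqref{chainrule} together with $\sum_{i\ge j}\mu_i^2Z_i^2\le b_j^2$. This gives $r_t\|\nabla Y_j\|\le\sqrt{17}+1\le6$. Since $\mu_j=Y_{j_0}^{-1}\prod_{i<j}\sigma_i\sigma_i'/Y_{i+1}$ and $Y_i\ge\tau_i$, we conclude that
\begin{equation}\label{loglip}
r_t\|\nabla B\|\le12,\qquad r_t\|\nabla\ln(B\mu_j)\|\le6\Big(1+3\sum_i\tau_i^{-1}\Big)\le7 .
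\end{equation}

(ii) Put $h_j:=\sum_{k\le t-\tau_j^3}g_{j,k}u_k$ for $j<J$, and $h_J:=g_J$. For $j<J$, passing from $p$ to $p+r_th_j$ replaces $d_k$ by $\min\{d_k,\theta_j\}$ on an initial segment of indices. Also $p+r_th_J=\xi(t)$. All these points belong to $P$, so $h:=\sum_j\mu_jh_j$ satisfies $\langle\zeta,h\rangle\le0$ for every $\zeta\in N_P(p)$.

For $j<J$, both $h_j$ and $g_j-h_j$ are nonnegative combinations of the $u_k$ with $k<t$. For these $k$ we also have $\langle h_J,u_k\rangle=\omega_kd_k\ge0$. Therefore
$$-r_t\langle\nabla B+\zeta,h\rangle\ge B\Big\langle\sum_j\mu_jg_j,h\Big\rangle\ge B\|h\|^2\qquad\text{and}\qquad\|h\|^2\ge\sum_j\mu_j^2\|h_j\|^2 .$$
In particular, $r_t\|\nabla B+\zeta\|\ge B\|h\|$. By \eqref{slow}, $\|h_j\|^2\ge Z_j^2-2\tau_j^3$. Summing \eqref{telescope} and using \eqref{mu}, we obtain
$$B^2\|h\|^2\ge B^2-\sum_j(B\mu_j)^2(3\tau_j^2+2\tau_j^3)\ge B^2-48\sum_j\tau_j^{-1}\ge B^2-\frac1{100},$$
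which proves (ii).

(iii) We have $\partial_tB=\sum_j\Gamma_j$ with $\Gamma_j:=\frac12B\mu_j\partial_tZ_j^2$. For $j<J$,
$$\partial_tZ_j^2=\frac2\nu Z_j^2+\frac{E_j^2}{\tau_j^3},\qquad E_j:=\Big(\sum_{k:\ 0<t-k<\tau_j^3}\omega_k^2(d_k-\theta_j)_+^2\Big)^{1/2}.$$
Hence $\Gamma_j\ge0$. Moreover, $r_t\|\nabla E_j^2\|=2E_j$, and $E_j=0$ unless $j\in\mathcal J$. With $k:=\lceil t\rceil$,
$$\partial_tZ_J^2=\frac2\nu Z_J^2+2\omega_k^2(d_k-1+\chi_k(t))\ge\frac2\nu Z_J^2-2 .$$
If $Y_J\ge\tau_J^2/2$, then $Z_J^2\ge2\nu$, and so $\Gamma_J\ge B\mu_J$. Otherwise $B\mu_J\le\nu^{-2}$ by \eqref{mu}, and so $\Gamma_J\ge-\nu^{-2}$. In both cases
$$\Gamma_J\ge-\nu^{-2}\qquad\text{and}\qquad\max\{|\Gamma_J|,B\mu_J\}\le\Gamma_J+2\nu^{-2}.$$
The product rule, \eqref{chainrule} and \eqref{loglip} give
$$r_t\|\nabla\partial_tB\|\le7\sum_j|\Gamma_j|+\frac{24}\nu+\sum_{j\in\mathcal J}\frac{B\mu_jE_j}{\tau_j^3}+B\mu_J .$$
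By $E_j\le(E_j^2+1)/2$ and \eqref{mu}, each term of the sum over $\mathcal J$ is at most $\Gamma_j+2\tau_j^{-5}$. This yields (iii).
\end{proof}

\begin{Lemma}\label{tails}
The function $r_t^2\Phi_2(\cdot,t)$ is convex and has a $1$-Lipschitz continuous gradient. If $\Phi_1(x,t)\le2$, then
\begin{itemize}
\item[(i)] $\Phi_2(x,t)=O(2^{-j_0})$;
\item[(ii)] for $t>0$, $k:=\lceil t\rceil$ and the set $\mathcal J$ associated with $p(x,t)$, we have
$$r_t\|\nabla V_k(x)\|=O\big(V_k(x)+1/\nu\big)\qquad\text{and}\qquad\sum_{j\in\mathcal J}\tau_j^{-5}\le4V_k(x).$$
\end{itemize}
\end{Lemma}
\begin{proof}
By Lemma \ref{smax}, $U_{j,k}$ is a convex function of the variables $d_i$ in its window, and its gradient $\nabla_dU_{j,k}$ in these variables is $34m_j$-Lipschitz continuous. On this window $r_k^2/r_i^2\le2$, and each index lies in at most $m_j$ windows of length $m_j$. So the convex function $r_t^2\Phi_2=\sum_k\chi_kr_k^2V_k$ has a Lipschitz continuous gradient with constant $68\sum_jw_jm_j^2\le1$.

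Assume that $\Phi_1(x,t)\le2$. Let $p:=p(x,t)$ and $\bar d_i:=\max_{l\le i}d_l(p)$. The sequence $(\bar d_i)$ is nonnegative and nondecreasing, and $0\le\bar d_i-d_i(p)\le2\eta$. From $\alpha\Delta^2\le2$ and \eqref{slow} we get
\begin{equation}\label{tube}
\sum_{i\le t+1+m_J}(d_i(x)-d_i(p))^2\le2\Delta^2\le50^{-2}.
\end{equation}
Fix $k\le\lceil t\rceil$ and let $\bar A_j$ be the mean of $\bar d_i$ over $k\le i<k+m_j$. Then $\bar A_j$ is nondecreasing in $j$. Since $1/50+2\eta\sqrt{m_J}\le1/40$, the vector $(d_i(x)-\bar d_i)$ has norm at most $1/40$ on this window. In particular $|A_{j,k}(x)-\bar A_j|\le\theta_j/40$, and so
\begin{equation}\label{Ulow}
U_{j,k}(x)\ge\bar A_j-\tfrac{21}{40}\theta_j .
\end{equation}
An active entry in \eqref{entries} is larger than $-\theta_j^2/2$. This has two consequences.
\begin{itemize}
\item[(a)] If the mean entry of $U_{j,k}$ is active, then $\bar A_j\ge\frac9{20}\theta_j$. For $j<J$, \eqref{Ulow} then gives $U_{j+1,k}(x)\ge\theta_j/8$.
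\item[(b)] If the point entry of $U_{j,k}$ with index $i$ is active, then $\bar d_i\ge1/5$. For $j<J$ this gives $\bar A_{j+1}\ge3/20$, and hence $U_{j+1,k}(x)\ge1/8$.
\end{itemize}

(i) By \eqref{tube}, $U_{j,k}(x)\le4$. If $U_{j,k}(x)>0$, then (a) or (b) applies, so that
$$d_{k+m_j}(p)\ge\tfrac9{20}\theta_j-2\eta\ge\tfrac38\theta_j .$$
Let $l:=\min\{j+2,J\}$. If in addition $k+m_j\le t-\tau_l^3$, then the index $k+m_j$ contributes at least $\omega_{k+m_j}^2(\theta_j/8)^2\ge\omega_k^2\theta_j^2/128$ to $Z_l^2$. This holds both for $l<J$ and for $l=J$. There are at most $2\tau_l^3$ indices $k\le\lceil t\rceil$ with $k+m_j>t-\tau_l^3$, and for them $\omega_k^2\le2$. By Lemma \ref{barrier}(i),
$$\sum_k\chi_k\omega_k^2U_{j,k}(x)\le4\big(128\,\theta_j^{-2}Z_l^2+4\tau_l^3\big)=O(4^j\tau_j^4).$$
As $w_j4^j\tau_j^4=2^{-j}$, summation over $j$ proves (i).

(ii) As functions of $(d_i)$, the mean entry has a gradient of norm $\theta_j$ and the point entries have gradients of norm $4$. The vector $\nabla_dU_{j,k}$ is a convex combination of the gradients of the active entries. Hence (a) and (b) give $\|\nabla_dU_{j,k}\|\le32U_{j+1,k}$ for $j<J$, while $\|\nabla_dU_{J,k}\|\le4$. Since $w_j=2^{19}w_{j+1}$ and $w_J\le1/\nu$, the first estimate follows with the help of \eqref{slow}.

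If $j\in\mathcal J$, then $\bar A_j\ge\bar d_k>\theta_j$, and \eqref{Ulow} yields $w_jU_{j,k}(x)\ge\tau_j^{-5}/4$. This proves the second estimate.
\end{proof}

\begin{Proposition}\label{verify}
There are absolute constants $j_0$ and $\Lambda$ such that, for all $J>j_0$, $N\ge1$ and $u$, the function $\Phi$ satisfies (H1)--(H3). Moreover,
\begin{equation}\label{extra}
\Phi(x,t)\ge1\ \Rightarrow\ r_t\|\nabla\Phi(x,t)\|\ge\frac1{20},\qquad\qquad\Phi(x,0)\le1\ \Rightarrow\ \|x\|\le9\sqrt\nu .
\end{equation}
\end{Proposition}
\begin{proof}
Condition (H1) holds for every $\Lambda\ge2\alpha+3$, by (F3) and Lemma \ref{tails}. If $\Phi_1(x,t)\le2$, then Lemma \ref{barrier}(i) gives
$$\|x-\xi(t)\|/r_t\le\Delta+2\tau_J^2\le9\sqrt\nu .$$
This proves the second statement in \eqref{extra} and shows that $\Phi_3(x,t)\le81\cdot2^{-j_0}$. In view of Lemma \ref{tails}(i) and (F2), we can fix $j_0$ so large that $4\delta+2\nu^{-2}\le1/(400\alpha\nu)$ and
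\begin{equation}\label{small}
\Phi_1\le2\quad\Rightarrow\quad\Phi_2+\Phi_3\le\frac1{10}\quad\text{and}\quad r_t\|\nabla\Phi_2\|+r_t\|\nabla\Phi_3\|\le\frac1{20}.
\end{equation}
At $p=\xi(t)$ all $Z_j$ vanish, so $Y_j\le2\tau_j$ by downward induction, and $B\le1/2$. Thus $\Phi_1(\xi(t),t)\le1/2$, and (H2) follows from \eqref{small}.

Now let $1/2\le\Phi(x,t)\le2$ and $p:=p(x,t)$. The optimality condition for $p$ and Lemma \ref{barrier}(ii) give $2\alpha\Delta\ge B-1/10$. By \eqref{small}, $\alpha\Delta^2+B\ge2/5$, so $B\ge1/5$ or $\alpha\Delta^2\ge1/5$. In either case
\begin{equation}\label{blunt}
r_t\|\nabla\Phi_1(x,t)\|=2\alpha\Delta\ge1/10 .
\end{equation}
With \eqref{small}, this proves the first statement in \eqref{extra} when $\Phi(x,t)=1$. If $\Phi(y,t)>1$, let $z$ be the projection of $y$ onto $\{\Phi(\cdot,t)\le1\}$. Then $\Phi(z,t)=1$ and, due to (H2), $y-z$ is a positive multiple of $\nabla\Phi(z,t)$. Monotonicity of the gradient gives $\|\nabla\Phi(y,t)\|\ge\|\nabla\Phi(z,t)\|$, which completes the proof of \eqref{extra}.

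To prove (H3), assume in addition that $t$ is not an integer, and let $k:=\lceil t\rceil$. By \eqref{envelope},
\begin{equation}\label{speed}
\partial_t\Phi(x,t)=\frac2\nu\big(\alpha\Delta^2+\Phi_2+\Phi_3\big)+\partial_tB(p,t)+\omega_k^2V_k(x)+2\delta\omega_k^2\big(d_k(x)-1+\chi_k(t)\big).
\end{equation}
The first term is at least $1/(200\alpha\nu)$ by \eqref{blunt}. The last one is at least $-4\delta$ by \eqref{tube}. Since $\partial_tB\ge|\partial_tB|-2\nu^{-2}$, we get
\begin{equation}\label{speedlow}
\partial_t\Phi(x,t)\ge\frac1{400\alpha\nu}+|\partial_tB(p,t)|+\frac12V_k(x).
\end{equation}

We now apply $r_t\lip$ to each term of \eqref{speed}. By (F3) and \eqref{small}, the first and the last term give $O(1/\nu)$. For the second term we use Lemma \ref{barrier}(iii) and the nonexpansiveness of $p(\cdot,t)$. With both parts of Lemma \ref{tails}(ii) we arrive at
$$r_t\lip\partial_t\Phi(x,t)=O\big(1/\nu+|\partial_tB(p,t)|+V_k(x)\big).$$
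Comparison with \eqref{speedlow} gives (H3).
\end{proof}

From now on $j_0$ and $\Lambda$ are fixed. We put $K:=18\tau_{j_0}^4$ and denote by $F_u$ the operator \eqref{defF} built from the family $u$. The next result says that an evaluation of $F_u$ discloses at most $K$ new directions.

\begin{Proposition}\label{causal}
Let $s\ge0$ be an integer with $s+K\le N$, and let $x\in H$ satisfy
\begin{equation}\label{blind}
|\langle x,u_k\rangle|\le\eta r_k\quad\forall k>s .
\end{equation}
Then $\|F_u(x)\|\ge r_{s+K}/20$. Moreover, $F_u(x)=F_{u'}(x)$ for every orthonormal family $u'$ that has the same first $s+K$ members as $u$ and also satisfies \eqref{blind}.
\end{Proposition}
\begin{proof}
Let $s':=s+K$. Condition \eqref{blind} means that $|d_k(x)-1|\le\eta$ for $k>s$. Suppose that $\Phi(x,s')\le1$. Then \eqref{tube} gives $d_k(p(x,s'))-\theta_{j_0}\ge1/2$ for $s<k\le s'$. Hence $Z_{j_0}^2\ge(K-\tau_{j_0}^3)/4>4\tau_{j_0}^4$, contrary to Lemma \ref{barrier}(i). So $\Phi(x,s')>1$ and $t(x)<s'\le N$. Therefore $\Phi(x,t(x))\ge1$, and the bound on $\|F_u(x)\|$ follows from \eqref{extra}.

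For the second statement it now suffices to show that, for every $t\le s'$, the quantities $\Phi(x,t)$ and $\nabla\Phi(x,t)$ are determined by $x$ and $u_1,\dots,u_{s'}$. This is clear for $\Phi_3$.

Consider $\Phi_1$. The function $B(\cdot,t)$ involves only $u_1,\dots,u_{s'}$. Let $p'$ be the minimizer obtained when we keep only those constraints of $P$ in which all indices are at most $s'$. Denote by $\perp$ the component orthogonal to $u_1,\dots,u_{s'}$. The optimality condition for this unconstrained component reads
$$(2\alpha+B\mu_J)\,p'^\perp=2\alpha\,x^\perp .$$
Hence $|d_k(p')-1|\le\eta$ for $k>s'$, so $p'$ satisfies the omitted constraints as well. Thus $p(x,t)=p'$, which is determined by $x$ and $u_1,\dots,u_{s'}$.

Finally, $\Phi_2(\cdot,t)$ involves only the $U_{j,k}$ with $k\le s'$. Suppose that the window of such a $U_{j,k}$ contains an index $i>s'$. The point entry with index $i$ is smaller than the one with index $s'$ by at least $1/m_j-8\eta\ge1/(2m_j)$, so it is inactive. Let $d_{\max}\ge1-\eta$ be the largest value of $d_l(x)$ on the window. The mean entry is at most $d_{\max}$, while some point entry is at least $4d_{\max}-2\ge d_{\max}+1/2$. So the mean entry is inactive too. By Lemma \ref{smax}, the value and the gradient of $U_{j,k}$ at $x$ are determined by the entry $0$ and the point entries with indices at most $s'$.
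\end{proof}

\section{The lower bound and the order of complexity}\label{sec:lower}

We first formulate the passage from chains to arbitrary methods.

\begin{Definition}
Let $M\ge KT$, and let $(F_u)$ be continuous operators indexed by the orthonormal families $u=(u_1,\dots,u_M)$ in $H$. Given $\eta_1,\dots,\eta_M>0$, we say that $x$ is \emph{$s$-blind} for $u$ if $|\langle x,u_k\rangle|\le\eta_k$ for all $k>s$. We call $(F_u)$ a \emph{chain of length $T$, step $K$ and level $\eps_0$} if, for every $s\in\{0,K,\dots,(T-1)K\}$ and every $x$ that is $s$-blind for $u$,
\begin{itemize}
\item[(i)] $\|F_u(x)\|\ge\eps_0$;
\item[(ii)] $F_u(x)=F_{u'}(x)$ whenever $u'$ has the same first $s+K$ members as $u$ and $x$ is $s$-blind for $u'$.
\end{itemize}
\end{Definition}

In this definition and in the next lemma, $K$ may be any positive integer.

\begin{Lemma}\label{adversary}
Consider a chain as above and an arbitrary method. If $\dim H=+\infty$, then there is a family $u$ for which $\min_{i\le T}\|F_u(z_i)\|\ge\eps_0$ with probability at least $9/10$. For a deterministic method it suffices that $\dim H\ge M+T$.
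\end{Lemma}
\begin{proof}
We simulate the method, and choose $K$ members of $u$ after each query and the remaining ones at the end.

In the deterministic case, each new member is taken orthogonal to the previous members and to all queries made so far. We answer the $i$-th query $z_i$ with $F_{u'}(z_i)$, where $u'$ is any completion of $u_1,\dots,u_{iK}$ by vectors orthogonal to $z_i$. In the end $z_i$ is $(i-1)K$-blind for $u$. By (ii), the simulation coincides with the run on $F_u$, and (i) applies.

In the general case we select the members of $u$ from a fixed orthonormal sequence $(f_l)$. For every $H$-valued random variable $z$ we have $\langle z,f_l\rangle\to0$ pointwise, and hence in probability. So we can choose each $u_k$, independently of the seed, such that with probability at least $1-1/(10M)$ all simulated queries $z$ made so far satisfy $|\langle z,u_k\rangle|\le\eta_k$.

We answer the $i$-th query with $\lim_{l\to\infty}F_{u^l}(z_i)$, where $u^l$ completes $u_1,\dots,u_{iK}$ by $f_{l+1},f_{l+2},\ldots$, and with $0$ if this limit does not exist. This answer is measurable. With probability at least $9/10$, every $z_i$ is $(i-1)K$-blind for the final family $u$. In that event $z_i$ is also $(i-1)K$-blind for $u^l$ when $l$ is large, so by (ii) the answer equals $F_u(z_i)$. Again the simulation coincides with the true run.
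\end{proof}

\begin{Theorem}\label{lower}
There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $\dim H=+\infty$, $L,R>0$, $0\le\gamma\le L/2$ and $T\ge1$. For every method there is a problem VI($F,H$) in $\mathcal P(L,\gamma,R)$ with a unique solution such that, with probability at least $9/10$,
\begin{equation}\label{LB}
\min_{1\le i\le T}\|F(z_i)\|\ge c_0\,LR\,\sqrt{\frac1T+\frac\gamma L}\ \exp\Big(-c_1\frac{\gamma T}L\Big).
\end{equation}
For deterministic methods the same holds whenever $\dim H\ge c_2T$.
\end{Theorem}
\begin{proof}
We will use the following rescaling. If $F$ is $L'$-Lipschitz continuous and $\gamma'$-strongly pseudo-monotone and $h>0$, then $x\mapsto(Lh/L')F(x/h)$ is $L$-Lipschitz continuous and $(L\gamma'/L')$-strongly pseudo-monotone. Zeros are multiplied by $h$, and chains remain chains, with the level multiplied by $Lh/L'$.

The values of $\nu$ available in Section \ref{sec:construction} form a geometric progression with ratio $16^4$ and first term $\nu_0:=16^{4j_0+3}$. Let $\kappa_0:=7\Lambda^22^{j_0}\nu_0$.

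Assume first that $\gamma\le L/\kappa_0$. Choose $J$ such that $\nu$ is the largest available value not exceeding $\nu_0\min\{T,L/(\kappa_0\gamma)\}$, where $L/0:=+\infty$. Let $N:=KT$. By Propositions \ref{general}, \ref{verify} and \ref{causal}, the operators $F_u$ are $7\Lambda^2$-Lipschitz continuous and $\delta$-strongly pseudo-monotone, and their zeros have norm at most $9\sqrt\nu$. They form a chain of length $T$, step $K$ and level $e^{-KT/\nu}/20$.

We rescale with $h:=R/(9\sqrt\nu)$. The modulus becomes $L\nu_0/(\kappa_0\nu)\ge\gamma$, and the level becomes
$$\frac{LR}{1260\,\Lambda^2\sqrt\nu}\,e^{-KT/\nu}.$$
Since $1/\nu$ equals $1/T+\gamma/L$ up to absolute constant factors, Lemma \ref{adversary} gives \eqref{LB}. The dimension needed in the deterministic case is $M+T\le(K+\nu_0+1)T$.

Assume now that $L/\kappa_0<\gamma\le L/2$. Here a strongly monotone chain of classical type suffices. Let $M:=T$ and
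$$F_u(x):=x-u_1-\frac13\sum_{k<T}\big(\langle x,u_k\rangle-4^{-k}\big)_+u_{k+1}.$$
This operator is $\frac43$-Lipschitz continuous and $\frac23$-strongly monotone. Its zero $x^*=\sum_k4^{1-k}u_k$ has norm at most $2$. Take $\eta_k:=4^{-k}$. If $x$ is $s$-blind with $s<T$, then $F_u(x)$ involves only $u_1,\dots,u_{s+1}$, and
$$\|F_u(x)\|\ge\tfrac23|\langle x-x^*,u_{s+1}\rangle|\ge4^{-T}.$$
So we have a chain of length $T$ and step $1$. After rescaling with $h:=R/2$, the modulus is $L/2$ and the level is $\frac38LR\,4^{-T}$. This gives \eqref{LB} if $c_0\le1/4$ and $c_1\ge\kappa_0\ln4$.
\end{proof}

We can now state the result announced in \eqref{formula}.

\begin{Theorem}\label{main}
There are absolute constants $c,c'>0$ such that, if $\dim H=+\infty$, $0\le\gamma\le L/2$ and $0<\eps\le LR$, then
$$c\,\frac L\gamma\ln\Big(1+\frac{\gamma LR^2}{\eps^2}\Big)\le\mathcal T(L,\gamma,R,\eps)\le c'\,\frac L\gamma\ln\Big(1+\frac{\gamma LR^2}{\eps^2}\Big).$$
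For $\gamma=0$ the common expression is to be replaced by its limit $(LR/\eps)^2$. For every fixed $\lambda L\in(0,1)$ and $\rho\in(0,2/(1+\lambda L))$, the algorithm \eqref{FBF} attains the upper bound, with a constant depending only on $\lambda L$ and $\rho$.
\end{Theorem}
\begin{proof}
Suppose that $T$ evaluations suffice. By Theorem \ref{lower}, the right-hand side of \eqref{LB} is at most $\eps$. For $\gamma=0$ this gives $T\ge c_0^2Q^2$. For $\gamma>0$, with $\kappa:=L/\gamma$ and $s:=T/\kappa$, it gives
$$Q^2/\kappa\le c_0^{-2}se^{2c_1s}\le e^{(c_0^{-2}+2c_1)s}-1 .$$
This is the lower bound with $c:=(c_0^{-2}+2c_1)^{-1}$.

By Theorem \ref{upper}, the algorithm \eqref{FBF} reaches the residual $\eps$ within
$$\Big\lceil\frac1q\ln\Big(1+\frac{2qQ^2}{\beta a^2}\Big)\Big\rceil$$
iterations, with the limiting value for $q=0$. Each iteration evaluates $F$ at $x_n$ and $y_n$. The upper bound follows because $q$ is a fixed multiple of $1/\kappa$, because $\ln(1+bs)\le\max\{1,b\}\ln(1+s)$ for $b,s\ge0$, and because $\kappa\ln(1+Q^2/\kappa)\ge\ln2$.
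\end{proof}

\begin{Remark}
In finite dimensional spaces every continuous operator is sequentially weak-to-weak continuous. So the last statement of Theorem \ref{lower} concerns problems that satisfy all the hypotheses of the convergence theorems in \cite{BCV}. The proof of Theorem \ref{upper} improves the linear factor given there to $1-\Theta(\gamma/L)$. Since $\|F(z)\|\le L\|z-x^*\|$ for $C=H$, Theorem \ref{lower} shows that this order cannot be improved independently of the dimension.
\end{Remark}

\begin{Remark}
The lower bound carries over to the gap function of a bounded set. Let $C$ be the closed ball of radius $2R$ around the origin and let $F$ be as in Theorem \ref{lower}. The set $C$ contains the ball of radius $R$ around $x^*$, so
$$\sup_{x\in C}\langle F(y),y-x\rangle\ge\langle F(y),y-x^*\rangle+R\|F(y)\|\ge R\|F(y)\|\quad\forall y\in C .$$
Thus, under the dimension assumptions of Theorem \ref{lower}, the worst-case gap after $T$ evaluations is at least $c_0LR^2/\sqrt T$ for pseudo-monotone operators. This matches the order $\eps^{-2}$ of \cite{DangLan} and confirms the expectation of \cite{LinJordan} for first-order methods.
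\end{Remark}

\section{Conclusions and further research}

For Lipschitz continuous operators with $0\le\gamma\le L/2$ in infinite dimensional Hilbert spaces, we determined the worst-case complexity of pseudo-monotone and strongly pseudo-monotone variational inequalities up to absolute constants. One fixed choice of stepsize and relaxation in Tseng's algorithm attains this order for all such $\gamma$ and all $\eps\le LR$. Inertia, anchoring, adaptive stepsizes and randomization can therefore improve its worst-case behaviour on these classes only by a constant factor.

The constants produced by our construction are very far from those of the upper bound, and we have not tried to optimize them. Finding the sharp constants, which would quantify the benefit of overrelaxation observed numerically in \cite{BCV}, is left open here. So is the exact order when the dimension is smaller than \eqref{formula}.

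\end{document}
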